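\documentclass[11pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dmin}{d_{\text{min}}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{Repeat-Accumulate-Accumulate Codes with a Combiner: The Gilbert-Varshamov Bound over Every Finite Field and Superconcentrators of Density 15}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies repeat-accumulate-accumulate codes with random multipliers between the two accumulators and a final combiner that adds up interleaved output symbols in groups. It is first proved that, once the repetition factor exceeds a large absolute constant, the minimum distance of this ensemble obeys the union bound for random linear codes, up to an additive term that vanishes with the block length $N$. This holds for all rates bounded away from zero and uniformly over all finite fields. The ensemble thus attains the Gilbert-Varshamov bound without any gap, and over fields with at least $2^N$ elements almost all of its codes are maximum distance separable (MDS). In contrast, a single accumulator gives sublinear distance, and unpunctured repeat multiple accumulate codes of fixed rate and depth miss the Singleton bound by a linear amount. A variant with only four repetitions per stage is then shown to encode MDS codes of length $2n$ and rate $1/2$, for large $n$ and fields of exponential size, with $12n$ additions and $13n$ multiplications. Its graph is a nonrecursive superconcentrator with fewer than $15n$ edges. The smallest density previously known was $25.3$.
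\end{abstract}

\begin{IEEEkeywords}
Serial concatenation, repeat-accumulate codes, uniform interleaver, Gilbert-Varshamov bound, MDS codes, superconcentrators
\end{IEEEkeywords}

\section{Introduction}
Few encoders are simpler than that of a repeat-accumulate (RA) code \cite{DJM98}, which copies the information symbols, permutes the copies, and forms running sums. Its minimum distance is sublinear in the block length, but a second interleaver and accumulator give repeat-accumulate-accumulate (RAA) codes, which can be asymptotically good \cite{Pfi03,BMS09}. It is natural to ask how much distance must be given up in exchange for such a simple encoder.

For binary repeat multiple accumulate (RMA) codes \cite{PS03}, Kliewer, Zigangirov, Koller, and Costello \cite{KZKC08} computed lower bounds on the distance growth rate. They observed that more accumulators, or random puncturing of the output, bring these bounds close to the Gilbert-Varshamov bound (GVB). Convergence to the GVB as the number of accumulators grows was proved in \cite{RF09}, and extensions to dual and quantum codes appear in \cite{BR25,Zha26}. In these works the GVB is reached only in a limit in which the encoding cost per symbol is unbounded.

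RMA codes with random multipliers over a fixed nonbinary field were analyzed in \cite{RG11}. Cryptographic proof systems \cite{Blaze} have since created a demand for very large fields. There the ensemble average weight enumerator is dominated by rare bad interleavers, and Brehm and Resch \cite{BR25} ask for an analysis that turns a large field into a better tradeoff between rate and distance. Linear distance of RAA codes over large fields was obtained in \cite{AZ26}.

In the following we replace the puncturer of \cite{KZKC08} by a \emph{combiner}, which adds symbols in groups instead of discarding them, and we place random multipliers between the accumulators. Our first result is that two accumulators then give the same distance guarantee as a fully random linear code. One repetition factor, $q=2^{15}$, serves for every fixed positive rate and every field, and the field may grow arbitrarily fast with the block length. In particular the GVB is attained, and over exponentially large fields the Singleton bound is met with equality, i.e., the codes are maximum distance separable (MDS).

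Our second result is that, over exponentially large fields, a variant with four repetitions per stage is already MDS. Valiant \cite{Val76} observed that a linear circuit for a matrix with no singular square submatrix must be a superconcentrator, and he constructed superconcentrators with $O(n)$ edges on $n$ inputs. The best density, i.e., the asymptotic number of edges per input, has since been lowered as shown in Table~\ref{tab:density}, and it cannot be less than $5$ \cite{LV83}. All earlier entries of the table come from recursive constructions. The graph of our encoder consists of two paths and thirteen perfect matchings, and its density is $15$.

\begin{table}[htb]
\caption{Upper bounds on the density of superconcentrators.}
\label{tab:density}
\centering
\begin{tabular}{|l|c|}
\hline
Construction & Density\\\hline\hline
Pippenger \cite{Pip77} & 39\\\hline
Bassalygo \cite{Bas81} & 36\\\hline
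Sch\"oning \cite{Sch06} & 28\\\hline
Kolmogorov and Rol\'{\i}nek \cite{KR18} & 25.3\\\hline
Theorem~\ref{th:sc} & 15\\\hline
\end{tabular}
\end{table}

The mere existence of linear size encoders with these distances is not new. For MDS codes it follows from \cite{Val76}. For the GVB it is due to Druk and Ishai \cite{DI14}, who build on the hash functions of \cite{IKOS08}. From those two papers we take the idea of placing random multipliers between one code and the transpose of another. They need both codes to be asymptotically good. Here both are RA codes, whose many low weight words must be controlled. That a sparse inner generator matrix can close the gap to the GVB was shown for binary LDPC outer codes in \cite{HA10}.

Section~II derives two properties of RA codes that hold over every field. Section~III uses them to bound the minimum distance of RAA codes with a combiner, and Section~IV shows what is lost with simpler encoders. The variant with four repetitions and the superconcentrator bound are treated in Section~V, and Section~VI concludes the paper.

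\section{Low weight codewords of repeat-accumulate codes}
\label{sec:RA}
In this and the next section we fix an integer $q\ge 2^{15}$ and a constant $R_0>0$. The block length is $N$, the information length $K$ satisfies $R_0N\le K\le N$, and we write
\[
R=K/N,\qquad L=qN,\qquad \epsilon=1/400 .
\]
The alphabet is an arbitrary finite field $\F_Q$. All asymptotic notation refers to $N\to\infty$. It may depend on $q$ and $R_0$, but never on $Q$ or $K$.

The RA encoder repeats each symbol of $u\in\F_Q^K$ exactly $q$ times, appends $L-qK$ zeros, applies a uniform interleaver $\pi_1$, and accumulates. We write its output as $Gu$, where $G$ is an $L\times K$ matrix. The submatrix of $G$ with row set $Z$ and column set $T$ is denoted by $G[Z,T]$.

Let $S$ be a set of $w\ge1$ inputs and let $m=qw$. Let $p_1<\dots<p_m$ be the positions of their copies after interleaving, and set $p_{m+1}=L+1$. If $\supp u=S$, then $Gu$ is zero before $p_1$, is constant on each \emph{segment} $[p_i,p_{i+1})$, and changes its value at each $p_i$. Its support is therefore a union of at least $m/2$ segments.

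Accordingly, a \emph{pattern} is a pair $(S,J)$ with $S\neq\emptyset$, $J\subseteq\{1,\dots,m\}$, and $|J|\ge m/2$. Its \emph{extent} is the union of the segments indexed by $J$. Patterns do not depend on the field. The vector $(p_1,p_2-p_1,\dots,p_{m+1}-p_m)$ is a uniformly random composition of $L+1$ into $m+1$ positive parts, so its entries are exchangeable. Hence the size of the extent has the same distribution as $p_{|J|}$.

\begin{lemma}
\label{lem:count}
For every interleaver, the words $Gu$ have at most $(eq)^K$ distinct supports. Moreover, the following holds with probability $1-o(1)$.
\begin{enumerate}
\item Every $u\ne0$ satisfies $\wt(Gu)>\sqrt N$.
\item For every weight $\ell=\lambda L$ with $\sqrt N<\ell\le L/32$, there are at most $Q^{\epsilon\lambda K}$ vectors $u$ with $\wt(Gu)=\ell$, and the corresponding words $Gu$ have at most $2^{\epsilon\lambda K}$ distinct supports.
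\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $G$ has at most $qK$ distinct nonzero rows. Choose a maximal independent subset of the rows that annihilate $u$. A row annihilates $u$ if and only if it lies in the span of this subset, so the subset determines $\supp Gu$. The number of supports is thus at most $\sum_{j\le K}\binom{qK}{j}\le(eq)^K$.

Let $X_\ell$ be the sum of $2^{|S|}$ over all patterns whose extent has size at most $\ell=\lambda L$. For $j\ge m/2$ we have $\Pr(p_j\le\ell)\le\binom mj\lambda^j\le 2^m\lambda^{m/2}$. Since there are at most $2^m$ choices of $J$,
\begin{equation}
E(X_\ell)\le\sum_{w\ge1}\binom Kw2^w(16\lambda)^{qw/2}\le\exp\left(2K(16\lambda)^{q/2}\right)-1 .
\label{eq:X}
\end{equation}
For $\ell=\lfloor\sqrt N\rfloor$ this is $o(1)$, which proves 1).

By \eqref{eq:X} and Markov's inequality, with probability at least $1-L/N^2$ we have $X_\ell\le N^2\exp(2K(16\lambda)^{q/2})$ for all $\ell$. In the range of 2) we have $(16\lambda)^{q/2}\le 2^{5-q/2}\lambda$ and $\lambda K\ge R_0\sqrt N/q$. Hence $X_\ell\le2^{\epsilon\lambda K}$ for large $N$, which bounds the number of supports. The number of vectors $u$ is at most the sum of $Q^{|S|}$ over the same patterns. As $\log_2Q\ge1$, this sum is at most $X_\ell^{\log_2Q}\le Q^{\epsilon\lambda K}$.
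\end{proof}

The second property says that a random set of output positions nearly determines a given, smaller set of inputs.

\begin{lemma}
\label{lem:rank}
Let $T$ be a fixed set of $t$ inputs, and let $Z$ be a uniformly random set of $\ell\ge16qt$ positions, independent of $G$. Then, for every $s>0$,
\[
\Pr\left(\rank G[Z,T]\le t-s\right)\le2^{-qs/2}.
\]
\end{lemma}

\begin{proof}
A kernel of dimension at least $s$ contains a vector of weight at least $s$. On the event in question there is therefore a pattern $(S,J)$ with $S\subseteq T$ and $|S|=w\ge s$ whose extent misses $Z$.

Fix such a pattern and let $m=qw$ and $j=|J|$. The probability that its extent misses $Z$ equals $\Pr(p_j<\min Z)$. Any $j$ specified copies precede all of $Z$ with probability at most $1/\binom{\ell+j}{j}$, because, given that they avoid $Z$, their order relative to $Z$ is uniform. Thus
\[
\Pr(p_j<\min Z)\le\binom mj\Big/\binom{\ell+j}{j}\le\left(\frac m\ell\right)^{j}\le\left(\frac m\ell\right)^{m/2}.
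\]
The expected number of such patterns with $|S|=w$ is consequently at most
\[
\binom tw\left(\frac{4qw}{\ell}\right)^{qw/2}\le\left(\frac{et}{w}\right)^w\left(\frac{w}{4t}\right)^{qw/2}\le\left(e\,2^{-q}\right)^w .
\]
Summing over $w\ge\lceil s\rceil$ proves the lemma.
\end{proof}

\section{Minimum distance of repeat-accumulate-accumulate codes with a combiner}
\label{sec:RAAC}
We now pass the word $Gu$ through five more steps:
\begin{enumerate}
\item a uniform interleaver $\pi_2$,
\item multiplication of position $i$ by a uniformly random $\omega_i\in\F_Q$, $1\le i\le L$,
\item a second accumulator,
\item a uniform interleaver $\pi_3$,
\item a combiner, which outputs the sum of each of the $N$ consecutive groups of $q$ symbols.
\end{enumerate}
All random choices are independent. The multipliers may be zero, so for $Q=2$ they form a random mask. We call the result the \emph{RAAC ensemble}. Its encoder uses at most $3qN$ additions and $qN$ multiplications. By $\dmin$ we mean the least weight of the codeword $v\in\F_Q^N$ over all $u\ne0$, so that $\dmin>0$ implies dimension $K$.

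The transpose of the combiner is a repetition encoder, and the transpose of an accumulator is an accumulator running backwards. Hence
\begin{equation}
v=\hat G^{\mathsf T}\,\mathrm{diag}(\omega)\,\pi_2(Gu),
\label{eq:enc}
\end{equation}
where $\hat G$ is determined by $\pi_3$. Up to reversing the order of its rows, $\hat G$ is the matrix of Section~\ref{sec:RA} with $N$ inputs. Lemmas~\ref{lem:count} and~\ref{lem:rank} therefore apply to $\hat G$ with $K$ replaced by $N$.

Let $Z(u)=\pi_2(\supp Gu)$. For fixed interleavers and fixed $u$, \eqref{eq:enc} shows that $v$ is uniformly distributed on the span of the rows of $\hat G$ indexed by $Z(u)$. The dual of this span is
\[
{\cal N}(u)=\left\{a\in\F_Q^N:\ \hat Ga\text{ vanishes on }Z(u)\right\}.
\]
With $V_Q(N,d)=\sum_{i\le d}\binom Ni(Q-1)^i$ it follows that
\begin{equation}
\Pr\nolimits_\omega(\wt(v)\le d)\le V_Q(N,d)\,Q^{-N}\,|{\cal N}(u)| .
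\label{eq:ball}
\end{equation}
We call a nonzero $u$ \emph{heavy} if $\wt(Gu)>L/32$ and \emph{light} otherwise, and we treat the two cases separately.

\begin{lemma}
\label{lem:heavy}
With probability $1-o(1)$ over the interleavers,
\[
\sum_{u\text{ heavy}}|{\cal N}(u)|\le(1+o(1))\,(Q^K-1).
\]
\end{lemma}

\begin{proof}
We count the pairs $(u,a)$ with $u$ heavy and $a\in{\cal N}(u)$. There are at most $Q^K-1$ pairs with $a=0$. Fix a matrix $\hat G$ that satisfies Lemma~\ref{lem:count}, and for $a\ne0$ write $\wt(\hat Ga)=\ell=\lambda L$, so that $\lambda N>\sqrt N/q$.

First let $\lambda>R/32$. The interleaver $\pi_2$ maps a given set of more than $L/32$ positions outside a given set of $\lambda L$ positions with probability at most $e^{-\lambda qN/32}$. Since $q\ge2^{15}$, we have $q/1024>2\ln(eq)$. A union bound over pairs of supports shows that a pair $(u,a)$ with $\lambda>1/32$ exists with probability at most
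\[
(eq)^{2N}e^{-qN/1024}=o(1).
\]
For $R/32<\lambda\le1/32$ we have $K<32\lambda N$, and the corresponding probability is at most
\[
\sum_\ell(eq)^{32\lambda N}\,2^{\epsilon\lambda N}e^{-\lambda qN/32}\le\sum_\ell e^{-\lambda N}=o(1).
\]

Now let $\lambda\le R/32$. Put $t=\lfloor\lambda N/16\rfloor\le K$ and let $T$ consist of the first $t$ inputs. For each support $Y$ of size $\ell$ of a word $\hat Ga$, the set $Z=\pi_2^{-1}(Y)$ is uniform and independent of $G$. By Lemma~\ref{lem:rank}, $\rank G[Z,T]>t/2$ holds for all such $\ell$ and $Y$, except with probability at most $\sum_\ell2^{\epsilon\lambda N-qt/4}=o(1)$. In that case each $a$ belongs to ${\cal N}(u)$ for at most $Q^{K-t/2}$ vectors $u$. The number of pairs in this range is then at most
\[
Q^K\sum_\ell Q^{\epsilon\lambda N-t/2}=o(Q^K).\qedhere
\]
\end{proof}

For light inputs the space ${\cal N}(u)$ can have dimension close to $N$, and \eqref{eq:ball} is of no use. Instead we show that $v$ is nearly uniform on each of many short blocks. Let
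\[
H_Q(\rho)=\rho\log_Q(Q-1)-\rho\log_Q\rho-(1-\rho)\log_Q(1-\rho),
\]
and recall that $V_Q(t,\rho t)\le Q^{tH_Q(\rho)}$ for $0\le\rho\le1-1/Q$.

\begin{lemma}
\label{lem:light}
With probability $1-o(1)$ over the interleavers, every $\rho\in[0,1-1/Q]$ with $H_Q(\rho)\le1-3R/4$ satisfies
\[
\sum_{u\text{ light}}\Pr\nolimits_\omega(\wt(v)\le\rho N)=o(1),
\]
uniformly in $\rho$.
\end{lemma}

\begin{proof}
Fix a matrix $G$ that satisfies Lemma~\ref{lem:count}. For each weight $\ell=\lambda L$ with $\sqrt N<\ell\le L/32$, put $t=\lfloor\lambda N/32\rfloor$ and fix a partition of the $N$ code positions into blocks of sizes between $t$ and $2t$. Note that $Rt\ge\lambda K/32-1$ and $\lambda K\ge R_0\sqrt N/q$.

If $\wt(Gu)=\ell$, then $Z(u)$ is a uniform set of size $\ell$ that is independent of $\hat G$ and depends on $u$ only through $\supp Gu$. We apply Lemma~\ref{lem:rank} to $\hat G$ with $s=Rt/2$. Except with probability at most $\sum_\ell N\,2^{\epsilon\lambda K-qRt/4}=o(1)$, we obtain
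\begin{equation}
\rank\hat G[Z(u),T]>|T|-Rt/2
\label{eq:blocks}
\end{equation}
for every light $u$ and every block $T$ of the corresponding partition.

Fix interleavers with this property. The restriction $v_T$ is uniform on a subspace whose dimension is the rank in \eqref{eq:blocks}. Therefore
\[
\Pr\nolimits_\omega(\wt(v_T)\le\rho|T|)\le Q^{(H_Q(\rho)-1)|T|+Rt/2}\le Q^{-Rt/4}.
\]
If $\wt(v)\le\rho N$, then $\wt(v_T)\le\rho|T|$ for at least one block. For large $N$ the sum in the lemma is thus at most
\[
\sum_\ell N\,Q^{\epsilon\lambda K-Rt/4}\le\sum_\ell N\,Q^{-\lambda K/200}=o(1).\qedhere
\]
\end{proof}

The two lemmas give our first main result. The leading term in \eqref{eq:main} is exactly the union bound for a uniformly random $N\times K$ generator matrix.

\begin{theorem}
\label{th:main}
Fix $q\ge2^{15}$ and $R_0>0$. In the RAAC ensemble over $\F_Q$ with $R_0N\le K\le N$,
\begin{equation}
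\Pr(\dmin\le d)\le\frac{Q^K-1}{Q-1}\cdot\frac{V_Q(N,d)}{Q^N}+o(1)
\label{eq:main}
\end{equation}
as $N\to\infty$, uniformly in $Q$, $K$, and the integer $d\in[0,N]$. In particular, for any sequence of fields:
\begin{enumerate}
\item if $0\le\rho\le1-1/Q$ and $N(1-R-H_Q(\rho))\to\infty$, then almost all codes in the ensemble have $\dmin>\rho N$, i.e., the ensemble attains the GVB;
\item if $Q\ge2^N$, then almost all codes in the ensemble have $\dmin=N-K+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that the leading term in \eqref{eq:main} is at most one, so that $V_Q(N,d)\le Q^{N-K+1}$. Let $\rho=d/N$. If $\rho>1-1/Q$, then $V_Q(N,d)$ includes the largest of the terms $\binom Ni(Q-1)^i$, $0\le i\le N$, and is at least $Q^N/(N+1)$. This is impossible for large $N$, so $\rho\le1-1/Q$. From $\binom Nd(Q-1)^d\ge Q^{NH_Q(\rho)}/(N+1)$ we obtain
\[
H_Q(\rho)\le1-R+\frac{1+\log_2(N+1)}{N}\le1-\frac{3R}4 .
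\]

Fix interleavers that satisfy Lemmas~\ref{lem:heavy} and~\ref{lem:light}. By Lemma~\ref{lem:light}, some light input has $\wt(v)\le d$ only with probability $o(1)$. The heavy inputs fall into classes of $Q-1$ scalar multiples with equal codeword weight. A union bound over these classes, together with \eqref{eq:ball} and Lemma~\ref{lem:heavy}, gives \eqref{eq:main}.

For 1), the leading term with $d=\lfloor\rho N\rfloor$ is at most $Q^{-N(1-R-H_Q(\rho))}=o(1)$. For 2), we have $V_Q(N,N-K)\le\binom NKQ^{N-K}$, so the leading term with $d=N-K$ is at most $\binom NK/(Q-1)=o(1)$.
\end{proof}

\section{Upper bounds on minimum distance for simpler encoders}
\label{sec:upper}
We next show that the MDS property is lost if the second accumulator is removed, and that additional accumulators are no substitute for the combiner. The first statement is the familiar pigeonhole argument for RA codes, see \cite{BMS09}, written for an arbitrary field.

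\begin{theorem}
\label{th:upper}
The following bounds hold over every field and for every choice of interleavers.
\begin{enumerate}
\item If the second accumulator is removed from the RAAC encoder, then $\dmin=O(N^{1-1/q})$ for fixed $q$ and $R_0$.
\item An unpunctured RMA code of length $N=qK$, $q\ge2$, with $M$ accumulators and arbitrary nonzero multipliers between its stages has
\[
\dmin\le N-K+1-\lfloor K/2^{M+1}\rfloor .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) Divide the $L$ positions into $b=\lfloor(K/(q+1))^{1/q}\rfloor$ intervals of length at most $\lceil L/b\rceil$. Some $q+1$ inputs have all their copies in the same set of at most $q$ intervals. There is a nonzero $u$ supported on these inputs for which the accumulator input sums to zero over each of these intervals. Then $Gu$ vanishes outside them, so $\wt(Gu)\le q\lceil L/b\rceil$. Interleavers, multipliers, and the combiner do not increase the weight.

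2) Let $m=\lfloor K/2^{M+1}\rfloor$. For $m=0$ the claim is the Singleton bound, so let $m\ge1$. The map from the repeated word to the codeword is invertible, and each coordinate of its inverse depends on at most $2^M$ code symbols. Equating two copies of each of $m$ inputs gives $m$ independent parity checks, all supported inside some set of $K$ positions. The projection of the code onto this set has dimension at most $K-m$. After any $m-1$ further positions are added, the dimension is still less than $K$. Hence some nonzero codeword has at least $K+m-1$ zeros.
\end{proof}

\section{MDS codes with four repetitions and superconcentrators}
\label{sec:sc}
Theorem~\ref{th:main} requires a large repetition factor. For large fields we now give an encoder with small constants, in which symbols are repeated and combined at every stage.

The directed graph $\Gamma_n$ has four layers, each indexed by $\{1,\dots,n\}$: the inputs, two layers ${\cal A}_1$ and ${\cal A}_2$, and the outputs. It has the following edges.
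\begin{itemize}
\item Each of ${\cal A}_1$ and ${\cal A}_2$ carries the path $1\to2\to\dots\to n$. These are the accumulators.
\item Each of the first three layers is joined to the next one by four uniformly random perfect matchings. The twelve matchings are independent, and parallel edges are allowed.
\item Input $i$ is joined directly to output $i$, as in \cite{Pip77}.
\end{itemize}
Thus $\Gamma_n$ is acyclic and has $15n-2$ edges. It is a \emph{superconcentrator} if, for every $k$, any $k$ inputs can be joined to any $k$ outputs by $k$ vertex-disjoint paths.

\begin{lemma}
\label{lem:cut}
If $\Gamma_n$ is not a superconcentrator, then for some $1\le k\le n/2$ there are disjoint index sets $S,T$ of size $k$ and a set $W\subseteq{\cal A}_1\cup{\cal A}_2$ of size $k-1$ that meets every path from the inputs $S$ to the outputs $T$.
\end{lemma}

\begin{proof}
Take sets of inputs and outputs of equal size that cannot be joined. Their common indices can be joined by direct edges. Removing these indices leaves disjoint sets $S',T'$ that still cannot be joined. By Menger's theorem, some vertex set $W'$ with $|W'|<|S'|$ meets every path from $S'$ to $T'$. Let $W=W'\cap({\cal A}_1\cup{\cal A}_2)$ and $k=|W|+1$. At least $k$ inputs of $S'$ and at least $k$ outputs of $T'$ lie outside $W'$, and we choose $S$ and $T$ among them.
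\end{proof}

Given such $S,T,W$, call a vertex of $({\cal A}_1\cup{\cal A}_2)\setminus W$ \emph{live} if it can be reached from $S$ while avoiding $W$, and \emph{dead} otherwise. The resulting configuration has two properties:
\begin{itemize}
\item[(a)] along each accumulator, no live vertex is immediately followed by a dead one;
\item[(b)] no matching edge leads from $S$ to a dead vertex, from a live vertex to a dead vertex, or from a live vertex to $T$.
\end{itemize}
Let $W$ have $x$ vertices in ${\cal A}_1$ and $y=k-1-x$ vertices in ${\cal A}_2$. Let $\ell$ be the number of live vertices in ${\cal A}_1$ and $r$ the number of dead vertices in ${\cal A}_2$. Property (b) forces
\begin{equation}
\ell+x\ge k,\qquad r+y\ge k,\qquad\ell+r\le n.
\label{eq:range}
\end{equation}
Let $A_{k,x,\ell,r}$ be the number of choices of disjoint $S,T$, of $W$, and of a labeling of the remaining vertices as live or dead, with these parameters and with properties (a) and (b). This enumerator takes the place of the weight enumerator. To bound its average, we define
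\begin{gather*}
\nu=n+1,\qquad\alpha=\ell+\frac{x-y}2,\qquad\beta=r-\frac{x-y}2,\qquad h=\nu-\frac{\alpha+\beta}2,\\
\kappa=\frac k\nu,\qquad\tau=\frac{|x-y|}k,\qquad\sigma=\frac{\alpha+\beta-k}{2h},\qquad z=\frac{\alpha\beta}{kh}.
\end{gather*}
By \eqref{eq:range} we have $\alpha,\beta\ge(k+1)/2$ and $h\ge\nu/2$. Since $1+\sigma=(\nu-k/2)/h$, the normalized parameters lie in the region
\begin{equation}
0\le\kappa\le1/2,\qquad0\le\tau\le1,\qquad0\le\sigma\le1-\kappa .
\label{eq:region}
\end{equation}
Finally, let $I(\tau)=\sup_{s\ge0}(s\tau-\ln\cosh s)$ and
\begin{equation}
f(\sigma,\tau,\kappa)=\tau\sigma+\frac{\tau^2\kappa(1+\sigma)}{4-2\kappa}-\ln(1+\sigma)-\frac{I(\tau)}2+\ln\frac{\sqrt{1-\kappa}}{1-\kappa/2}.
\label{eq:f}
\end{equation}

\begin{lemma}
\label{lem:enum}
For all parameters that satisfy \eqref{eq:range},
\[
E(A_{k,x,\ell,r})\le\frac{e^4}{\nu^2}\left(z\,e^{1-z}\right)^{4k}\exp\bigl(4kf(\sigma,\tau,\kappa)\bigr).
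\]
\end{lemma}

\begin{proof}
We first count the configurations with property (a). By the inequality of arithmetic and geometric means, the number of pairs $(S,T)$ is
\begin{equation}
\frac{n!}{k!^2\,(n-2k)!}\le\frac{(\nu-k)^{2k}}{k!^2}.
\label{eq:ST}
\end{equation}
The $x$ vertices of $W$ divide ${\cal A}_1$ into $x+1$ possibly empty stretches, each consisting of dead vertices followed by live ones. The number of choices for this layer is therefore
\begin{equation}
\binom{\ell+x}x\binom{n-\ell}x=\frac1{x!^2}\prod_{i=1}^x(\ell+i)(\nu-\ell-i)\le\frac{(\nu/2)^{2x}}{x!^2},
\label{eq:labels}
\end{equation}
and the same bound with $y$ in place of $x$ holds for ${\cal A}_2$. For every $s\ge0$, the Chernoff bound gives
\[
2^{-(k-1)}\binom{k-1}x\le e^{-s|x-y|}\cosh^{k-1}s\le\left(e^{-s\tau}\cosh s\right)^k .
\]
Hence $1/(x!\,y!)\le k\,2^{k-1}e^{-kI(\tau)}/k!$. Using $k!\ge\sqrt k\,(k/e)^k$, we conclude from \eqref{eq:ST} and \eqref{eq:labels} that the number of configurations with property (a) is at most
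\begin{equation}
\nu^{2k-2}\,(\nu-k)^{2k}\,(e/k)^{4k}\,e^{-2kI(\tau)} .
\label{eq:conf}
\end{equation}

Next we bound the probability of (b). One matching sends $S$ into the $\ell+x$ vertices of ${\cal A}_1$ that are not dead with probability
\begin{equation}
\prod_{i=0}^{k-1}\frac{\ell+x-i}{n-i}\le\left(\frac{\alpha}{n-(k-1)/2}\right)^k\le\left(1+\frac1n\right)^k\left(\frac\alpha{\nu-k/2}\right)^k .
\label{eq:outer}
\end{equation}
The first step is Jensen's inequality, since the logarithm of the $i$-th factor is concave in $i$. The same bound with $\beta$ in place of $\alpha$ holds for each matching that enters the outputs. One matching from ${\cal A}_1$ to ${\cal A}_2$ has no edge from a live to a dead vertex with probability
\begin{equation}
\prod_{i=0}^{\ell-1}\frac{n-r-i}{n-i}=\prod_{i=0}^{\ell-1}\prod_{j=0}^{r-1}\left(1-\frac1{n-i-j}\right)\le e^{-\ell r/h},
\label{eq:middle}
\end{equation}
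because the numbers $n-i-j$ have mean $h$ and $1/t$ is convex. We multiply \eqref{eq:conf} by the bounds \eqref{eq:outer} and \eqref{eq:middle} for all twelve matchings and use $(1+1/n)^{8k}\le e^4$. This gives
\begin{equation}
E(A_{k,x,\ell,r})\le\frac{e^4}{\nu^2}\left(\frac{e\,z}{1+\sigma}\cdot\frac{\sqrt{1-\kappa}}{1-\kappa/2}\right)^{4k}\exp\left(-2kI(\tau)-\frac{4\ell r}h\right).
\label{eq:prod}
\end{equation}

It remains to compare $\ell r$ with $\alpha\beta$. Since $\alpha,\beta\ge k/2$, we have $|\alpha-\beta|\le\alpha+\beta-k=2h\sigma$. Consequently,
\[
\ell r=\alpha\beta+\frac{(x-y)(\alpha-\beta)}2-\frac{(x-y)^2}4\ge\alpha\beta-kh\tau\sigma-\frac{k^2\tau^2}4 .
\]
With $k/h=2\kappa(1+\sigma)/(2-\kappa)$ this becomes
\[
\frac{\ell r}{kh}\ge z-\tau\sigma-\frac{\tau^2\kappa(1+\sigma)}{4-2\kappa},
\]
and substitution into \eqref{eq:prod} proves the lemma.
\end{proof}

\begin{lemma}
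\label{lem:f}
In the region \eqref{eq:region}, $f(\sigma,\tau,\kappa)\le-(\sigma+\tau^2)/250$.
\end{lemma}

Lemma~\ref{lem:f} is proved in the Appendix. We can now sum the enumerator.

\begin{theorem}
\label{th:sc}
The graph $\Gamma_n$ is a superconcentrator with probability $1-O(n^{-1/8})$. In particular, for all sufficiently large $n$ there is a superconcentrator with $n$ inputs, $n$ outputs, and at most $15n-2$ edges.
\end{theorem}

\begin{proof}
Let $\Sigma_k$ be the sum of $E(A_{k,x,\ell,r})$ over $x$, $\ell$, and $r$. By Lemma~\ref{lem:cut}, the failure probability is at most $\sum_{k\le n/2}\Sigma_k$. We replace $\ell$ and $r$ by $i=\ell+x-k$ and $j=r+y-k$, both of which lie in $\{0,\dots,n-1\}$. Then
\[
\sigma\ge\frac{i+j}{2\nu}\qquad\text{and}\qquad z\ge\frac{(i+1)(j+1)}{k\nu}.
\]
Since $z\,e^{1-z}\le1$, Lemmas~\ref{lem:enum} and~\ref{lem:f} give
\begin{equation}
\Sigma_k\le\frac{e^4}{\nu^2}\sum_{x=0}^{k-1}e^{-2(2x-k+1)^2/(125k)}\left(\sum_{i\ge0}e^{-ki/(125\nu)}\right)^2=O(k^{-3/2}).
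\label{eq:largek}
\end{equation}
Alternatively, $f\le0$ and $(z\,e^{1-z})^{4k}\le z\,e^{1-z}\le2e^{-z/2}$ give
\begin{equation}
\Sigma_k\le\frac{2e^4k}{\nu^2}\sum_{i=0}^{n-1}\frac{2k\nu}{i+1}=O\left(\frac{k^2\ln\nu}{\nu}\right).
\label{eq:smallk}
\end{equation}
The implied constants are absolute. Using \eqref{eq:smallk} for $k\le n^{1/4}$ and \eqref{eq:largek} for larger $k$ completes the proof.
\end{proof}

To obtain an encoder, give weight one to the accumulator edges and independent uniform weights in $\F_Q$ to the other $13n$ edges. Every vertex other than an input computes the weighted sum of its at most five incoming values. This defines an $n\times n$ matrix $B$ that can be applied with at most $12n$ additions and $13n$ multiplications. The passage from disjoint paths to nonzero minors is standard.

\begin{theorem}
\label{th:mds}
With probability at least $1-O(n^{-1/8})-3n\,4^n/Q$, every square submatrix of $B$ is nonsingular. Hence, for all sufficiently large $n$, every field with $Q\ge5^n$ elements, and all $N,K$ with $1\le K\le n$ and $1\le N-K\le n$, there is a systematic MDS code of length $N$ and dimension $K$ whose encoder has two accumulators and uses at most $12n$ additions and $13n$ multiplications.
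\end{theorem}

\begin{proof}
Suppose that $\Gamma_n$ is a superconcentrator, and regard the $13n$ weights as indeterminates. By the Lindstr\"om-Gessel-Viennot lemma \cite{Lin73}, $\det B[T,S]$ is a sum over all systems of vertex-disjoint paths joining the inputs $S$ to the outputs $T$, in which each system contributes the product of its edge weights with a sign. At least one system exists.

A system is determined by its edges outside the accumulators. Indeed, it uses the accumulator edge $i\to i+1$ exactly when more of those edges enter than leave the first $i$ vertices of that layer. Different systems therefore contribute different monomials, and $\det B[T,S]$ is a nonzero polynomial of degree at most $3n$. By the Schwartz-Zippel lemma it vanishes with probability at most $3n/Q$. There are at most $4^n$ minors, so Theorem~\ref{th:sc} gives the first claim.

For the second claim, let $B'$ be an $(N-K)\times K$ submatrix of $B$. The code $\{(u,B'u)\}$ is MDS if every square submatrix of $B'$ is nonsingular \cite[Ch.~11, Theorem~8]{MS77}.
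\end{proof}

\section{Concluding remarks}
The ensembles of \cite{KZKC08} approach the GVB as accumulators are added. We have shown that, with random multipliers, a combiner, and a large constant repetition factor, two accumulators attain it at every fixed positive rate and over every finite field. Over exponentially large fields the resulting codes have the largest distance that any code can have. A variant with four repetitions retains this property and lowers the upper bound on the density of superconcentrators from $25.3$ to $15$.

Several questions remain. The factor $2^{15}$ in Theorem~\ref{th:main} comes from crude estimates, and we do not know whether the encoder of Section~\ref{sec:sc} attains the GVB over fields of moderate size. We have not determined the distance of RMA codes without a combiner over large fields. The optimal superconcentrator density is still unknown within the interval $[5,15]$. Finally, all constructions here are probabilistic, and we make no claim about iterative decoding thresholds.

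\appendix[Proof of Lemma~\ref{lem:f}]
By \eqref{eq:f}, the function $f(\sigma,\tau,\kappa)+(\sigma+\tau^2)/250$ is convex in $\sigma$. It therefore suffices to consider the two boundaries $\sigma=0$ and $\sigma=1-\kappa$.

\begin{itemize}
\item[(a)] Boundary $\sigma=0$. From $\ln\cosh s\le s^2/2$ we obtain $I(\tau)\ge\tau^2/2$. Moreover, $\kappa/(4-2\kappa)\le1/6$ and $\sqrt{1-\kappa}\le1-\kappa/2$. Hence
\[
f(0,\tau,\kappa)\le\frac{\tau^2}6-\frac{\tau^2}4=-\frac{\tau^2}{12}.
\]

\item[(b)] Boundary $\sigma=1-\kappa$. Let $s=2-\kappa\in[1.5,2]$. The first two terms of \eqref{eq:f} add up to $\tau(1-\kappa)+\tau^2\kappa/2\le s\tau/2$. Since $s\tau-I(\tau)\le\ln\cosh s$, we obtain
\[
f(1-\kappa,\tau,\kappa)\le\frac12\ln\bigl(g_1(s)\,g_2(s)\bigr),\qquad g_1(s)=\frac{4(s-1)}{s^2},\quad g_2(s)=\frac{\cosh s}{s^2}.
\]
On $[1.5,2]$ the function $g_1$ is increasing, and $g_2$ is decreasing because $s\tanh s<2$. On the intervals $[1.5,1.6]$, $[1.6,1.7]$, and $[1.7,2]$, their product is thus at most
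\begin{align*}
g_1(1.6)\,g_2(1.5)&<0.9375\cdot1.046<0.981,\\
g_1(1.7)\,g_2(1.6)&<0.969\cdot1.007<0.981,\\
g_1(2)\,g_2(1.7)&<0.979,
\end{align*}
respectively. It follows that $f\le\frac12\ln0.981<-2/250$, which proves the claim because $\sigma+\tau^2\le2$.
\end{itemize}

\end{document}
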